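# Convolutive Independent Subspace Analysis Need Not Be Unique, Even Given Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutch and Theis showed that a square-integrable random vector without an independent Gaussian component decomposes uniquely into irreducible independent blocks. We determine exactly how far this extends to stationary signals, with matrices replaced by two-sided, absolutely summable filters. Consider nondegenerate, square-integrable signals with $n$ channels and no Gaussian component. Let $d$ be the dimension of the index lattice or, in continuous time, the number of rationally independent delays. Uniqueness holds for all such real signals if and only if $d\le3$, or $n\le3$, or $d=4$ and $n\le7$. It holds for all such complex signals if and only if $d\le1$ or $n\le3$. For real signals with $d\ge4$ and complex signals with $d\ge2$, given enough channels, the possible numbers of irreducible blocks of one signal can form any nonempty finite subset of $\{2,3,\dots\}$. The obstruction is topological.

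Independent Subspace Analysis (ISA), introduced by Cardoso [2], separates an observation into independent blocks that may be dependent internally. Following [15], Gutch and Theis [7, 8] required each block to be irreducible and proved that the blocks are then unique, apart from a Gaussian part. Many observations, however, are mixed by filters: images are blurred, and transmitted signals arrive along paths with different delays. It is natural to expect irreducibility to give uniqueness here too.

The identifiability results that we know for convolutive mixtures concern scalar sources [4, 16], including images [3], or blocks that are i.i.d. in time [14]. We allow arbitrary stationary blocks. Under the analogues of the assumptions of [7], uniqueness does hold for real time series, images and volumes. It fails for complex images and for real space-time fields, and we find the exact boundary. To our knowledge, neither this failure nor the boundary has been observed before.

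The mechanism is familiar in other subjects. Vector bundles need not decompose uniquely [13], and Chern classes obstruct localized bases in solid state physics [10]. We use the bundle classification of De Nittis and Gomi [5] and an index theorem from that literature [6, 11]. Our contribution is to show that bundles govern the decompositions of a signal, that every decomposition of a trivial bundle arises from a signal, and to derive the sharp thresholds.

Section 1 gives an explicit example. Section 2 states and proves the main theorems, and Section 3 treats the extraction of a single block.

## 1 Motivation

We construct a complex image with four channels. For $\omega$ in the frequency torus $\mathbb T^2$, put
$$m(\omega)=(\sin\omega_1,\ \sin\omega_2,\ 1-\cos\omega_1-\cos\omega_2),$$
$$P=\frac12 I+\frac1{2|m|}\begin{pmatrix}m_3&m_1-im_2\\ m_1+im_2&-m_3\end{pmatrix},\qquad P'=I-P .$$
These orthogonal projections come from the model of Qi, Wu and Zhang [12]. Since $m$ never vanishes, they are the frequency responses of filters with exponentially decaying taps.

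Let $Z_1,\dots,Z_4$ be independent images with i.i.d. pixels $\sqrt\nu\,g$. Here $\nu$ is Poisson with mean one and $g$ is an independent standard Gaussian vector in $\mathbb C^2$. The two-channel sources
$$S_1=PZ_1+P'Z_2,\qquad S_2=PZ_3+P'Z_4$$
are independent. Mix them by a filter that is its own inverse:
$$\begin{pmatrix}P&P'\\P'&P\end{pmatrix}\begin{pmatrix}S_1\\S_2\end{pmatrix}=\begin{pmatrix}PZ_1+P'Z_4\\PZ_3+P'Z_2\end{pmatrix}.$$
Each output block contains part of each source. Yet the outputs have exactly the joint law of the sources, so no statistic detects the mixing.

One might suspect a hidden Gaussian or a reducible source. Section 2.5 shows that no nonzero linear functional of these images is Gaussian. It also shows that $PZ_1$ and $P'Z_2$ are the only nontrivial independent parts of $S_1$.

To reduce $S_1$, we would therefore have to represent $PZ_1$ by one channel. This requires a continuous, nowhere vanishing vector in the range of $P(\omega)$. The map $m/|m|:\mathbb T^2\to S^2$ has degree $\pm1$, since it takes the value $(0,0,-1)$ only at the regular point $\omega=0$. So the range of $P$ has Chern number $\pm1$, and no such vector exists. Both decompositions are irreducible.

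## 2 Uniqueness of Convolutive ISA

We first fix the model and state the theorems. We then deduce them from three lemmas, which are proved afterwards.

### 2.1 The ISA Model

An ISA of a random vector $X$ is an invertible matrix $W$ such that $WX=(S_1,\dots,S_k)$ has mutually independent blocks, none of which can be split further in this way. Suppose that $X$ has a nonsingular covariance and no independent Gaussian component. Then the blocks are unique up to their order and an invertible matrix within each block [7, 8].

### 2.2 The Convolutive ISA Model

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Signals are indexed by a group $G$, and filter taps by a subgroup $\Gamma\cong\mathbb Z^d$. We treat two settings together.

- **Lattice:** $G=\Gamma=\mathbb Z^d$.
- **Multipath:** $G=\mathbb R$ and $\Gamma=\tau_1\mathbb Z+\dots+\tau_d\mathbb Z$, with rationally independent delays $\tau_j$.

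A *signal* with $n$ channels is a centered, square-integrable, strictly stationary process $X=(X(t))_{t\in G}$ with values in $\mathbb K^n$. Independence of signals means independence of the entire processes.

A *filter* is a matrix $W$ over the convolution algebra $\ell^1(\Gamma;\mathbb K)$. It acts by
$$(WX)(t)=\sum_{y\in\Gamma}W_yX(t-y).$$
Identifying $\Gamma$ with $\mathbb Z^d$, its response is $W(\omega)=\sum_yW_ye^{-iy\cdot\omega}$ for $\omega\in\mathbb T^d$. By Wiener's lemma, a square filter has an inverse filter exactly when its response is everywhere invertible.

**Definition 1.** A *decomposition* of $X$ is an invertible filter $W$ together with a grouping $WX=(S_1,\dots,S_k)$ into mutually independent signals. A signal is *irreducible* if it has no decomposition with $k\ge2$. A decomposition is irreducible if all its blocks are. Two decompositions are *equivalent* if their blocks agree up to order and an invertible filter within each block.

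Let $H(X)$ be the closed real subspace of $L^2$ spanned by the real and imaginary parts of all $X_j(t)$.

**Definition 2.** A signal $X$ is *nondegenerate* if $aX=0$ only for the row filter $a=0$. A *Gaussian component* is a nonzero Gaussian $g\in H(X)$ that is independent of its orthogonal complement in $H(X)$. A signal is *regular* if it is nondegenerate and has no Gaussian component.

The real lattice case with $d=0$ is the model of Section 2.1.

### 2.3 The Range of Uniqueness

Repeated splitting always produces an irreducible decomposition. The following theorems describe when it is unique and how badly uniqueness can fail.

**Theorem 1.** *Fix $\mathbb K$, $d$, $n$ and either setting. Every regular signal with $n$ channels has only one irreducible decomposition, up to equivalence, if and only if*

- *$\mathbb K=\mathbb R$ and one of the following holds: $d\le3$; $n\le3$; $d=4$ and $n\le7$; or*
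- *$\mathbb K=\mathbb C$ and one of the following holds: $d\le1$; $n\le3$.*

**Theorem 2.** *Let $\mathbb K=\mathbb R$ and $d\ge4$, or $\mathbb K=\mathbb C$ and $d\ge2$. Let $L\subset\{2,3,\dots\}$ be finite and nonempty. In either setting there is a regular signal that has an irreducible decomposition with $k$ blocks if and only if $k\in L$.*

All our counterexamples have moments of every order, and their spaces $H(X)$ contain no nonzero Gaussian variable.

By a *bundle* we mean a complex vector bundle over $\mathbb T^d$. If $\mathbb K=\mathbb R$, it also carries an antilinear involution covering $\omega\mapsto-\omega$, which isomorphisms must respect. Such bundles are called "Real" in [5].

A matrix function $F$ on $\mathbb T^d$ is *admissible* if it is continuous and, when $\mathbb K=\mathbb R$, satisfies $F(-\omega)=\overline{F(\omega)}$. The Fejér means of an admissible function are responses of finitely supported filters and converge to it uniformly.

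The ranges of the response of an idempotent filter form a bundle, with complex conjugation as the involution. This bundle is trivial exactly when it has an admissible *frame*, that is, a matrix function whose columns are a basis of each fibre.

A *splitting* of $X$ is an idempotent filter $P$ such that $PX$ and $(I-P)X$ are independent.

**Lemma 1.** *Let $X$ be a regular signal with $n$ channels.*

*(a) There are nonzero splittings $P_1,\dots,P_N$, with $N\le n$, $\sum_kP_k=I$ and $P_kP_l=0$ for $k\ne l$, such that the splittings of $X$ are exactly the sums $P_J=\sum_{k\in J}P_k$. The signals $P_kX$ are mutually independent.*

*(b) Call $J$ free if the range of $P_J$ is a trivial bundle. Equivalence classes of decompositions correspond bijectively to partitions of $\{1,\dots,N\}$ into free sets, with one block for each part. A decomposition is irreducible exactly when no part is a disjoint union of two nonempty free sets.*

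We call the $P_k$, and also their range bundles, the *atoms* of $X$. Partitions with the last property in (b) are called *irreducible*.

If $X$ has a decomposition into scalar signals, all its atoms are trivial. So convolutive ICA of regular signals is unique for every $d$, and the failure is specific to ISA.

**Lemma 2.** *Let $E_1,\dots,E_N$ be nonzero bundles whose direct sum is trivial of rank $n$. In either setting there is a regular signal $X$ with $n$ channels whose atoms are isomorphic to $E_1,\dots,E_N$. It has moments of every order, and $H(X)$ contains no nonzero Gaussian variable.*

**Lemma 3.** *For $\mathbb K=\mathbb R$ and $d=5$ there is a nontrivial bundle $E$ of rank two whose sum with a trivial line bundle is trivial.*

We also use two known classifications.

**(C)** Let $\mathbb K=\mathbb C$. All bundles are trivial for $d\le1$. For $d=2$, a bundle is trivial exactly when its first Chern number is zero, and every integer is the Chern number of a line bundle.

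**(R)** Let $\mathbb K=\mathbb R$. All bundles are trivial for $d\le3$, and line bundles are trivial for every $d$. For $d=4$, the first Chern class vanishes. Bundles of each rank at least two are then classified by the second Chern number, which takes exactly the even values [5, Theorems 1.6 and 1.7, Section 5].

We call the Chern number in (C) or (R) the *charge*. It is additive under direct sums; in (R) this uses the vanishing of the first Chern class. In both cases a set of atoms is free exactly when its charges sum to zero.

*Proof of Theorem 1.* By Lemma 1, we must count irreducible partitions. If all atoms are trivial, the only one is the partition into singletons. This covers $d\le1$ over $\mathbb C$ and $d\le3$ over $\mathbb R$.

Let $n\le3$. We may assume that some atom is nontrivial and that $X$ is reducible. Then $N=3$, all atoms are lines, and every irreducible partition consists of a singleton and a pair. Two different such partitions would give two trivial atoms, with frames $f_1$ and $f_2$. The third atom has a unique section $f_3$ with $\det(f_1,f_2,f_3)=1$. This is an admissible frame, a contradiction.

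Let $\mathbb K=\mathbb R$, $d=4$ and $n\le7$. In an irreducible partition, each atom of charge zero is a part by itself. The other atoms have rank at least two, so there are at most three of them. A part containing one of them contains at least two. Hence they all lie in the same part, and the partition is unique.

For the converse we apply Lemma 2.

- For $\mathbb K=\mathbb C$ and $d=2$, take four lines with charges $1,1,-1,-1$.
- For $\mathbb K=\mathbb R$ and $d=4$, take four bundles of rank two with charges $2,2,-2,-2$.

In each case there are two ways to pair opposite charges. This gives counterexamples with $n=4$ and $n=8$, respectively. Adding trivial lines gives every larger $n$.

For $\mathbb K=\mathbb R$, $d=5$ and $n\ge4$, take the bundle $E$ of Lemma 3 and $n-2$ trivial lines. Joining $E$ to any one line, and leaving the others as singletons, gives an irreducible partition. There are $n-2\ge2$ choices.

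Finally, pull these bundles back along a coordinate projection from a torus of larger dimension. This preserves triviality. It also preserves nontriviality, as restriction to the coordinate subtorus shows. All remaining cases follow. ∎

*Proof of Theorem 2.* Kainrath's theorem [9], applied to the zero-sum sequences over $\mathbb Z$, states the following. For every such $L$, there is a finite sequence of integers with sum zero whose partitions into minimal nonempty zero-sum subsequences have exactly the numbers of parts in $L$.

Use these integers as the charges of line bundles over $\mathbb T^2$, or their doubles as the charges of rank-two bundles over $\mathbb T^4$. Pull back to $\mathbb T^d$ and apply Lemmas 2 and 1. ∎

For an explicit instance, let $r\ge2$ and take the charges $r$ and $-r$ together with $r$ copies each of $1$ and $-1$. The resulting complex image has $n=2r+2$ channels. It decomposes into two irreducible blocks, and also into $n/2$ irreducible blocks.

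### 2.4 Dealing with Gaussians

Lemma 1 rests on the fact that two splittings can fail to commute only on a Gaussian component. We need this in an infinite-dimensional space. The proof starts from the Hessian of the logarithm of the characteristic function, as in [8], and uses Harrison's argument that the centre of a cubic form is commutative [17].

**Lemma 4.** *Let $H$ be a closed subspace of $L^2$ consisting of centered real variables. Let $p$ and $q$ be orthogonal projections on $H$, each with range independent of its kernel. Let $M$ be the closure of the range of $pq-qp$. Then all elements of $M$ are Gaussian, and $M$ is independent of $M^\perp$.*

*Proof.* Put $p_1=p$, $p_2=1-p$, $q_1=q$ and $q_2=1-q$. The function $\varphi(h)=\mathbb Ee^{ih}$ is continuous on $H$ and satisfies
$$\varphi(h)=\varphi(p_1h)\varphi(p_2h)=\varphi(q_1h)\varphi(q_2h).\tag{1}$$
For $\|h\|<1$ we have $|\varphi(h)-1|<1/2$. On this ball the principal logarithm $\psi$ of $\varphi$ satisfies the additive form of (1), and it is $C^2$ on finite-dimensional subspaces.

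Fix $x\in H$ and put $g=(pq-qp)x$. Restrict $\psi$ to the unit ball of
$$F=\operatorname{span}\{x,px,qx,pqx,qpx,pg,qg\}.$$
If $u,v,pu,pv\in F$, then (1) gives $\partial_{p_1u}\partial_{p_2v}\psi=0$, and likewise with $u$ and $v$ exchanged. Therefore $\partial_{pu}\partial_v\psi=\partial_u\partial_{pv}\psi$. The same holds for $q$. In the sense of distributions it follows that
$$\partial_{pqx}\partial_g\partial_g\psi=\partial_{qx}\partial_{pg}\partial_g\psi=\partial_x\partial_{pg}\partial_{qg}\psi .$$
Exchanging $p$ and $q$ leaves the right-hand side unchanged, so $\partial_g^3\psi=0$. Thus the continuous function $\partial_g^2\psi$ is constant in the direction $g$, and $\psi(sg)=-s^2\|g\|^2/2$ for small $s$. So $g$ has Gaussian moments and is Gaussian. By continuity, $\varphi(g)=e^{-\|g\|^2/2}$ on all of $M$.

The commutator $c=pq-qp$ is skew-adjoint, so $M^\perp=\ker c$. Since $cp_1=p_2c$ and $cq_1=q_2c$, both $M^\perp$ and $M$ are invariant under $p$ and $q$. The projections commute on $M^\perp$, which is therefore the sum of the four spaces $H_{ij}=p_iH\cap q_jH$.

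Fix $h\in H_{ij}$ and put $\rho(g)=\varphi(h+g)/\varphi(g)$ for $g\in M$. By (1),
$$\rho(g)=\rho(p_ig)=\rho(q_jp_ig).$$
By von Neumann's alternating projection theorem, $(q_jp_i)^rg$ converges to the projection of $g$ onto $H_{ij}$, which is zero. Hence $\rho(g)=\rho(0)=\varphi(h)$.

For a general $h=\sum h_{ij}\in M^\perp$, applying (1) twice now gives
$$\varphi(h+g)=\prod_{i,j}\varphi(h_{ij}+q_jp_ig)=\prod_{i,j}\varphi(h_{ij})\varphi(q_jp_ig)=\varphi(h)\varphi(g).$$
This is the claimed independence. ∎

*Proof of Lemma 1(a).* A splitting $P$ gives an orthogonal decomposition
$$H(X)=H(PX)\oplus H((I-P)X)$$
with independent summands. The projection $p$ onto the first summand sends $\operatorname{Re}(aX)(t)$ to $\operatorname{Re}(aPX)(t)$, for every row filter $a$.

Let $Q$ be another splitting, with projection $q$. Any nonzero element of the space $M$ in Lemma 4 would be a Gaussian component. So $pq=qp$, and hence $(PQ-QP)X=0$. Nondegeneracy gives $PQ=QP$.

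Write $P'=I-P$ and $Q'=I-Q$. The pair $(PQX,PQ'X)$ is a function of $PX$, and the pair $(P'QX,P'Q'X)$ is a function of $P'X$. Within each pair, the first signal is a function of $QX$ and the second of $Q'X$. So all four signals are mutually independent, and $PQ$ and $PQ'$ are splittings.

The response of a nonzero idempotent filter has constant positive rank. Hence a family of nonzero splittings with sum $I$ and pairwise products zero has at most $n$ members. Choose such a family $P_1,\dots,P_N$ with $N$ maximal. For every splitting $Q$, maximality forces $QP_k\in\{0,P_k\}$, so $Q=P_J$ for some $J$.

Each $P_kX$ is independent of $(I-P_k)X$, which determines all the other $P_lX$. This gives mutual independence, so every $P_J$ is a splitting. ∎

*Proof of Lemma 1(b).* We first show that an idempotent filter $P$ of rank $r$ has trivial range exactly when there are filters $B$ and $C$ with
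$$P=BC,\qquad CB=I_r.\tag{2}$$
Given (2), the response of $B$ is an admissible frame. Conversely, let $F$ be a sufficiently close Fejér mean of an admissible frame. Then $B=PF$ is a filter whose response is still a frame. By Wiener's lemma, $C=(B^*B)^{-1}B^*P$ is a filter, and (2) holds.

Given a decomposition $W$, let $C_j$ be its block rows and $B_j$ the block columns of $W^{-1}$. The filters $B_jC_j$ are nonzero splittings with sum $I$ and pairwise products zero. By (a) and (2), they define a partition into free sets.

Conversely, given a partition into free sets $J_j$, factor $P_{J_j}=B_jC_j$ as in (2). For $i\ne j$ we have $C_iB_j=C_iP_{J_i}P_{J_j}B_j=0$. So the $C_j$ are the block rows of an invertible filter. The signals $C_jX=C_jP_{J_j}X$ are mutually independent.

Two factorizations $BC=\tilde B\tilde C$ as in (2) satisfy $\tilde C=(\tilde CB)C$, and $\tilde CB$ has the inverse $C\tilde B$. Thus decompositions with the same partition are equivalent.

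Conversely, suppose that $\tilde C_jX=V_jC_jX$ with invertible $V_j$. Nondegeneracy gives $\tilde C_j=V_jC_j$, and then $\tilde B_j=B_jV_j^{-1}$. So equivalent decompositions have the same partition.

Finally, a decomposition of the block $C_jX$ refines the decomposition of $X$ and divides $J_j$ into free sets. If $J_j$ is a disjoint union of two nonempty free sets, their factorizations combine to a factorization of $P_{J_j}$. This differs from $B_jC_j$ by an invertible filter, which decomposes $C_jX$. ∎

### 2.5 Signals with Prescribed Atoms

*Proof of Lemma 2.* We first turn the bundles into filters and then drive the filters with noise.

*Step 1: the filters.* Give each $E_k$ a Hermitian metric, compatible with the involution if $\mathbb K=\mathbb R$. Orthonormalize a frame of their orthogonal sum. This identifies the $E_k$ with the ranges of admissible orthogonal projections $\pi_k(\omega)$ on $\mathbb C^n$ that sum to $I$.

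Let $R$ be a sufficiently close Fejér mean of $\sum_kk\pi_k$. Let $P_k(\omega)$ be the spectral projection of the Hermitian matrix $R(\omega)$ for the interval $(k-\frac12,k+\frac12)$. The $P_k$ are admissible and real-analytic, so they are responses of filters. They sum to $I$ and have pairwise products zero. Since $\|P_k-\pi_k\|<1$, the map $P_k$ carries the range of $\pi_k$ isomorphically onto its own range.

*Step 2: the signal.* This step applies to any nonzero idempotent filters with sum $I$ and pairwise products zero. In particular it covers $S_1$ and $(S_1,S_2)$ from Section 1.

Let $\mu$ be the standard Gaussian measure on $\mathbb K^n$, viewed as a real space. Let $ds$ be counting or Lebesgue measure on $G$. Take independent Poisson processes $\Lambda_1,\dots,\Lambda_N$ on $G\times\mathbb K^n$ with intensity $ds\,\mu(du)$. Put $b=1_{\{0\}}$ on the lattice and $b(t)=e^{-|t|}$ on $\mathbb R$. Define
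$$Z_k(t)=\sum_{(s,u)\in\Lambda_k}b(t-s)u,\qquad X=\sum_kP_kZ_k .$$
This is a signal with moments of every order. Each $P_k$ is a splitting, since $P_kX=P_kZ_k$.

For a row-valued function $f\in L^1\cap L^2$, put
$$Z_k[f]=\sum_{(s,u)\in\Lambda_k}\operatorname{Re}(f(-s)u).$$
This variable is centered with variance $\|f\|_2^2$, so $Z_k[\cdot]$ extends isometrically to $L^2$. The exponential formula for Poisson processes gives
$$\log\mathbb Ee^{i\theta Z_k[f]}=\int\big(e^{-\theta^2|f(s)|^2/2}-1\big)\,ds.\tag{3}$$

For a row filter $a$, put $f_a(t)=\sum_ya_yb(t-y)$, which lies in $L^1\cap L^\infty$. The Fourier transform of $b$ has no zeros, so $\|f_a\|_2>0$ whenever $a\ne0$. We have
$$\operatorname{Re}(aX)(t)=\sum_kZ_k[f_{aP_k}(t+\cdot)].\tag{4}$$
Thus $aX=0$ implies $aP_k=0$ for all $k$, and $X$ is nondegenerate.

By (4) and the isometry, every element of $H(X)$ has the form $\sum_kZ_k[f_k]$ with $f_k\in L^2$. By dominated convergence, (3) is $o(\theta^2)$ as $\theta\to\infty$. So no nonzero element of $H(X)$ is Gaussian, and $X$ is regular.

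It remains to exclude further splittings. Let $Q$ be a splitting, and suppose that $QP_k\ne0$ and $(I-Q)P_k\ne0$ for some $k$. Choose a row $a$ of $Q$ and a row $a'$ of $I-Q$ with $aP_k\ne0$ and $a'P_k\ne0$. For every $t$, the variables $U=\operatorname{Re}(aX)(0)$ and $V=\operatorname{Re}(a'X)(t)$ are independent. The cumulant formula for Poisson sums therefore gives
$$\begin{aligned}0=\operatorname{cum}(U,U,V,V)&=\sum_l\iint\big(\operatorname{Re}f_{aP_l}(s)u\big)^2\big(\operatorname{Re}f_{a'P_l}(t+s)u\big)^2\,\mu(du)\,ds\\&\ge\int|f_{aP_k}(s)|^2\,|f_{a'P_k}(t+s)|^2\,ds .\end{aligned}$$
Here we used $\mathbb E\xi^2\eta^2\ge\mathbb E\xi^2\,\mathbb E\eta^2$ for centered jointly Gaussian $\xi,\eta$. Integrating over $t$ yields $\|f_{aP_k}\|_2^2\,\|f_{a'P_k}\|_2^2=0$, a contradiction.

Hence $QP_k\in\{0,P_k\}$ for every $k$. So $Q$ is one of the $P_J$, and the $P_k$ are the atoms. ∎

### 2.6 Dimension Five

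For a smooth unitary matrix function $U$ on a closed oriented five-manifold, let
$$\operatorname{Ch}_5(U)=\frac{2!}{5!}\Big(\frac i{2\pi}\Big)^3\int\operatorname{tr}\big((U^{-1}dU)^5\big).$$
This is a homotopy invariant, so it is also defined for continuous $U$. We need two known properties on $\mathbb T^5$, and we recall why they hold.

**(i)** *If $U$ takes values in $SU(3)$, then $\operatorname{Ch}_5(U)=\pm\frac12\deg(Ue_1)$, where the first column $Ue_1$ is viewed as a map to $S^5$.*

The space $H^5(SU(3);\mathbb R)$ is spanned by the pullback of the volume class of $S^5$. So $\operatorname{Ch}_5(U)$ is a universal multiple of $\deg(Ue_1)$. A generator of $\pi_5(SU(3))$ has $\operatorname{Ch}_5=\pm1$ [1]. Its first column has degree $\pm2$, by the exact sequence
$$\pi_5(SU(3))\to\pi_5(S^5)\to\pi_4(SU(2))=\mathbb Z/2\to\pi_4(SU(3))=0 .$$

**(ii)** *If $U:\mathbb T^5\to U(3)$ is continuous and $U(-\omega)=\overline{U(\omega)}$, then $\operatorname{Ch}_5(U)$ is even.*

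This is a Kramers degeneracy argument, as in [6]. Replace $U$ by the homotopic map $R(R^*R)^{-1/2}$, where $R$ is a close Fejér mean. Then $U$ acts on $\ell^2(\mathbb Z^5;\mathbb C^3)$ as a unitary convolution with real, exponentially decaying taps.

Let $\gamma_1,\dots,\gamma_5$ be anticommuting Hermitian involutions on $\mathbb C^4$. On $\mathbb C^4\otimes\ell^2(\mathbb Z^5;\mathbb C^3)$, let $\Pi$ be the positive spectral projection of multiplication by $\sum_j(y_j+\frac12)\gamma_j$, for $y\in\mathbb Z^5$. By [11, Theorem 1.1], the operator $\Pi(1\otimes U)\Pi$ is Fredholm on the range of $\Pi$, with index $\pm\operatorname{Ch}_5(U)$.

Identify $\mathbb C^4$ with the quaternionic space $\mathbb H^2$, with scalars acting on the right. We may take the $\gamma_j$ to be
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&z\\\bar z&0\end{pmatrix},\qquad z=1,\mathbf i,\mathbf j,\mathbf k .$$
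Right multiplication by $\mathbf j$, tensored with complex conjugation, is an antiunitary operator with square $-1$. It commutes with $\Pi$ and with $1\otimes U$. So the kernels of the Fredholm operator and of its adjoint are quaternionic spaces and have even complex dimension. This proves (ii).

*Proof of Lemma 3.* Choose a closed ball $D\subset\mathbb T^5$ disjoint from $-D$. Define $v:\mathbb T^5\to S^5\subset\mathbb C^3$ as follows. On $D$, let $v$ be a map of degree one that sends $\partial D$ to $e_1$. On $-D$, put $v(\omega)=\overline{v(-\omega)}$. Elsewhere put $v=e_1$.

Then $v$ is admissible. Negation on $\mathbb T^5$ and conjugation on $S^5$ both reverse orientation, so $\deg v=2$.

Let $E(\omega)=v(\omega)^\perp$. The sum of $E$ and the trivial line spanned by $v$ is trivial. Suppose that $E$ had an admissible frame. Orthonormalizing it and rescaling its last vector would give an admissible $U:\mathbb T^5\to SU(3)$ with first column $v$. By (i), $\operatorname{Ch}_5(U)=\pm1$, which contradicts (ii). ∎

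This completes the proofs of Theorems 1 and 2.

### 2.7 Arbitrary Delays

In the multipath setting, one might hope to restore uniqueness by allowing the separating filter to use further delays. This does not help.

**Corollary 1.** *Let $G=\mathbb R$, and allow absolutely summable filters with arbitrary real delays. Then Theorem 2 still holds over both fields. Uniqueness still fails for a regular complex signal with four channels and for a regular real signal with eight channels.*

*Proof.* Use the examples above with $d=2$ or $d=4$. Step 2 of Section 2.5 applies unchanged to the larger filter algebra. So these signals remain regular, and their splittings are still the $P_J$. The proof of Lemma 1(b) also applies, with freeness defined by (2). It suffices to show that a factorization (2) of $P_J$ in the larger algebra forces its charge to vanish.

Summing the taps in (2) shows that $r$ is the rank of $P_J$. Since $CP_JB=I_r$, there are finitely supported truncations $\tilde B$ and $\tilde C$ with
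$$\|\tilde CP_J\tilde B-I_r\|_{\ell^1}<1 .$$
Their supports and $\Gamma$ generate a group $\Gamma'\cong\mathbb Z^{d'}$. Restriction of characters is a surjective homomorphism $\mathbb T^{d'}\to\mathbb T^d$. The response of $P_J\tilde B$ is a frame of the pullback of the range of $P_J$.

A surjective homomorphism of tori induces an injection on real cohomology. Hence the charge is zero. ∎

## 3 Independent Subspace Extraction

Gutch and Theis [7] also proposed extracting one independent block at a time, as a basis for deflation. With filters, an extracted block may fail to be part of any decomposition.

**Definition 3.** An $r\times n$ filter $C$, with $0<r<n$, is an *extraction* of $X$ if it has a right inverse $B$ such that $CX$ is independent of the residual $X-BCX$. It can be *completed* if it is a block row of a decomposition of $X$.

**Theorem 3.** *Let $\mathbb K=\mathbb R$, in either setting. If $d\le4$, every extraction of a regular signal can be completed. For every $d\ge5$, there is a regular irreducible signal with three channels that has a one-channel extraction. This extraction cannot be completed.*

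*Proof.* For an extraction, $BC$ is a splitting $P_J$, and $J$ is free by (2). If $d\le4$, the complement of $J$ is also free by (R). Factoring $I-P_J$ as in (2) completes $C$.

For $d\ge5$, apply Lemma 2 to a trivial line and the pullback of the bundle $E$ from Lemma 3. Factoring the atom of rank one gives an extraction. The other atom is nontrivial, so the signal is irreducible by Lemma 1. ∎

One could instead call a signal irreducible only if it has no extraction. This does not repair the model. An extraction from a block corresponds to a nonempty proper free subset of its part. In the examples built from charges, the complement of that subset in the part is free as well, so the two definitions agree and Theorem 2 still holds. The signal in Theorem 3 would then have no irreducible decomposition at all.

## 4 Conclusion

For regular stationary signals and two-sided summable filters, the theorem of Gutch and Theis extends to exactly the following range.

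| | All $n$ | Exactly $n\le7$ | Exactly $n\le3$ |
|---|---|---|---|
| Real signals | $d\le3$ | $d=4$ | $d\ge5$ |
| Complex signals | $d\le1$ | none | $d\ge2$ |

Outside this range, irreducibility and the absence of Gaussians do not determine the blocks. Given enough channels, they do not even determine the number of blocks.

Lemma 1 also shows what can be recovered in every dimension. The additive decomposition $X=\sum_kP_kX$ into atoms is canonical. Ambiguity enters only when the atoms are grouped so that each group occupies as many channels as its rank. A separation method can avoid it by returning the $n$-channel contributions $P_kX$.

We have not treated causal filters or filters of finite length, for which the range of uniqueness may differ.
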